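# Human Expertise or One More Model? Indistinguishability for Unseen Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Alur, Raghavan and Shah measure human expertise on subsets of inputs within which no model in a benchmark class is correlated with the outcome. We ask whether such subsets can be made indistinguishable to a model that the analyst has never seen. Suppose that models are drawn independently from an arbitrary population. We show that $\widetilde\Theta(1/(\delta\alpha^2))$ sampled models are necessary and sufficient to ensure that, with probability $1-\delta$, a new model has covariance at most $\alpha$ with the outcome in *every* subset. Up to logarithms, controlling every subset therefore costs no more than controlling a typical one. This depends on random sampling: against adversarially chosen models, the optimal number of failures is $\Theta(\alpha^{-4})$. Our method blends the risk of each input with that of a randomly matched "twin". It yields a test for expertise which a person cannot reliably pass by consulting an undisclosed model.

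## 1 Introduction

Evidence that a human expert adds something to algorithmic predictions usually comes from comparison with a handful of trained models. Alur, Raghavan and Shah [1] make this comparison precise. They partition the inputs into *algorithmically indistinguishable* subsets, within which no benchmark model is appreciably correlated with the outcome. An expert whose predictions remain correlated with the outcome in such a subset has a signal that the benchmark lacks.

However, the benchmark contains only a few of the models that could have been trained. If one more model would pass the same test, then passing says little about the value of a human. This raises a question:

> *How many models must we see before we can form subsets that are indistinguishable to the next one?*

**Example: X-ray classification.** In [1], patients are grouped using the outputs of eight models from a public leaderboard. Radiologists turn out to be informative on the patients whom all eight classify as positive. Would a ninth leaderboard entry have been informative there too?

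A first heuristic is to use more models, and to group only those patients on whom each model returns the same answer. We show that this can fail however many models are used. A better heuristic is to keep adding models until a new one barely improves overall accuracy. This controls a typical subset. But a new model may be informative in one small subset while hardly changing overall accuracy, and one subset is enough to support a finding of expertise.

**Contributions.** In Section 4 we answer the question up to logarithmic factors, with no assumption on the accuracy of the models or on their complexity as functions of the input. Existing arguments control every subset using on the order of $\alpha^{-4}$ models. We reduce this to nearly $\alpha^{-2}$ and give a matching lower bound. In Section 5 we show that $\alpha^{-4}$ is the correct rate against adversarial submissions, so no improved mistake bound could give our result.

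The optimal method works with population quantities. Appendix A gives a polynomial-time, finite-sample method which uses about $\alpha^{-3}$ models.

## 2 Related work

**Indistinguishability and multicalibration.** The framework of [1] and its extension to decision making [2] take the model class as given. They build on multicalibration [3] in the covariance form of [4]. Recent work gives sharp rates for the number of labeled examples [5] and studies the number of oracle calls [6] needed to multicalibrate against a given class. We instead count *models*, and require a guarantee for a model to which the analyst has no access. To our knowledge this question has not been studied.

**Sampled models.** The pinning lemma [7, 8] says that, after conditioning on a random number of random observations, one more observation is nearly uninformative. Its proof shows that $O(1/(\delta\alpha^2))$ models suffice when covariances are averaged over subsets. Eaton et al. [9] also sample models from an arbitrary population, in order to bound the disagreement between independently built ensembles. Neither gives a guarantee for every subset.

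**Mistake bounds.** The squared-error potential of [3] bounds the number of times a predictor must be repaired. Bias bounties [10] use a similar argument for models submitted by outsiders. For the every-subset condition, this gives $O(\alpha^{-4})$ repairs (Theorem 5.1). Stopping at a random time [11] then gives $O(1/(\delta\alpha^4))$ sampled models.

**Tools.** Lemma B.1 is a version, for projections, of a known bound for random features [12]. Its proof starts from the one-step inequality used to analyze randomly pivoted Cholesky [13]. We also use the Rademacher–Menshov dyadic decomposition. Our adversarial lower bound uses the comparison of spread and variance from the maximum overhang problem [14, Lemma 5.10].

## 3 Methodology and preliminaries

**Notation.** Let $X$ be an input in a standard Borel space $\mathcal X$, let $Y\in[0,1]$ be the outcome, and let $\hat Y\in[0,1]$ be an expert's prediction. A *model* is a measurable function $\mathcal X\to[0,1]$ with at most $b$ values. Our bounds depend on $b$ only logarithmically. Rounding a real-valued model down to a multiple of $\alpha$ changes its covariance with $Y$ by at most $\alpha/4$. Throughout, $\alpha,\delta\in(0,1)$, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors.

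**The population of models.** Let $\mathcal P$ be any distribution over models, with $f(x)$ jointly measurable in $f$ and $x$. It might describe the results of independent training runs. The analyst has a fixed finite benchmark class $\mathcal F$, possibly empty, and $m$ independent draws from $\mathcal P$. The *unseen model* $f$ is one further independent draw.

**Partitions.** A *partition* is a random index $J\in[K]$, computed from the outputs of the available models on $X$ and from independent coins. Equivalently, it partitions inputs augmented with a random seed. The assignment rule may depend on the joint distribution of $Y$ and these outputs.

As in the X-ray study of [1], the rule sees $X$ only through the models. Without such a restriction, one could simply discretize $\mathbb E[Y\mid X]$. A subscript $k$ on $\mathbb E$, $\mathbb P$, $\mathrm{Var}$ or $\mathrm{Cov}$ means conditioning on $J=k$. Subsets of probability zero are ignored.

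**Definition 3.1 (Distinguishing power).** The distinguishing power of a model $f$ against a partition $J$ is
$$\Delta_J(f)=\max_k\ \sup_{\phi:[0,1]\to[0,1]}\big|\mathrm{Cov}_k(\phi(f(X)),Y)\big|.$$

In the language of [1], $\Delta_J(f)\le\alpha$ means that $J$ is $\alpha$-multicalibrated with respect to $f$ and all of its post-processings.

**Forming the subsets.** Let
$$L=\lceil\log_2(4/\alpha)\rceil,\qquad K=2^L,\qquad w=1/K,$$
so that $w\le\alpha/4$ and $K<8/\alpha$. Divide $[0,1]$ into consecutive bins $I_1,\dots,I_K$ of length $w$.

**Algorithm 1: Blending with a twin.**

*Inputs:* the class $\mathcal F$ and $m=2Ln$ sampled models.

Repeat the following for $L$ rounds, or until every input is assigned. Within a round, probabilities refer to the law $Q$ of $(X,Y)$ conditional on being still unassigned.

1. Take $2n$ unused models $g_1,\dots,g_{2n}$. Let $Z_t$ list the outputs of $\mathcal F$ and $g_1,\dots,g_t$, and let $h_t(X)=\mathbb E[Y\mid Z_t]$. Draw a single $T$ uniformly from $\{n,\dots,2n-1\}$.
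2. Given an input $X$, draw a *twin* $X'$ independently from $Q$, conditional on having the same value of $Z_n$. Draw $U$ with density $2(1-u)$ on $[0,1]$, and set
$$V=h_T(X)+U\,\big(h_T(X')-h_T(X)\big).$$
3. Call bin $k$ *heavy* if $\mu_k:=\mathbb P(V\in I_k)\ge w/2$. If $V$ lies in a heavy bin $I_k$, assign $J=k$.

Finally, send each unassigned input to a random subset, with probabilities proportional to the masses already assigned.

To interpret step 2, consider two cases. If the later models rarely change the risk of an input, an unseen model is unlikely to change it either. If they do, the input drifts away from its twin, and blending spreads it over many bins. This dilutes its effect on any one subset. Blending discards some information, but the density of $U$ is chosen so that the discarded part is uncorrelated with the first $n$ models. We will see that it is then nearly uncorrelated with most of the population.

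## 4 Technical results

We first show that the question is not settled by grouping identical outputs. Proofs appear in Appendix B.

**Proposition 4.1.** *Let $\mathcal F=\varnothing$. For every $m$ there are a distribution and a population of binary models with the following property. If the subsets are the joint level sets of the $m$ sampled models, then with probability greater than $1/7$ the unseen model satisfies $|\mathrm{Cov}_k(f(X),Y)|=1/4$ for every $k$.*

Here the sampled models have zero covariance with the outcome in every subset, while the next model determines the outcome in every subset. Our main result shows that Algorithm 1 avoids this.

**Theorem 4.2.** *Fix any distribution of $(X,Y)$, any $\mathcal F$ and any $\mathcal P$. Let $n\ge2$ and $q=\lceil\ln(bn)\rceil$. Algorithm 1 produces fewer than $8/\alpha$ subsets. It always satisfies $\Delta_J(f_0)\le\alpha$ for all $f_0\in\mathcal F$, and*
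$$\mathbb P\big(\Delta_J(f)>\alpha\big)\le\frac{7K^2(L+1)^3q}{n},$$
*where the probability is over the sampled models, the times $T$ and the unseen model $f$. In particular, this probability is at most $\delta$ for some*
$$m=O\!\left(\frac{1}{\delta\alpha^2}\,\log^4\frac2\alpha\,\log\frac{2b}{\alpha\delta}\right).$$

That is, indistinguishability extends from a benchmark to most of a population, at a cost that depends on neither the input dimension nor the richness of the population. The dependence on $\alpha$ and $\delta$ is optimal up to logarithms, even for a weaker goal.

**Theorem 4.3.** *Let $\mathcal F=\varnothing$, $\alpha\le1/10$, $\delta\le1/4$ and $1\le m\le1/(1600\,\delta\alpha^2)$. There are a distribution and a population of binary models such that, for any method of forming a partition from $m$ sampled models,*
$$\sum_k\mathbb P(J=k)\,\mathrm{Cov}_k(f(X),Y)>\alpha$$
*with probability greater than $\delta$.*

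**Testing for expertise.** Theorem 4.2 extends the covariance test of [1] to experts who may be relying on a model outside the benchmark.

**Corollary 4.4.** *Take $m$ as in Theorem 4.2. With probability at least $1-\delta$, the following holds for every $k$ and every expert: if $Y$ and $\hat Y$ are independent given $f(X)$ and $J=k$, then $|\mathrm{Cov}_k(Y,\hat Y)|\le\alpha$. The same holds with $f$ replaced by $r$ independent unseen models, using $\widetilde O(r^2/(\delta\alpha^2))$ sampled models.*

Thus someone whose only resources are a few undisclosed models and private noise is unlikely to exceed the threshold $\alpha$ in any subset. This remains true if they know the partition and tailor their use of the models to each subset.

**Unseen users.** The noncompliance guarantee of [1] concerns a specified class of compliance policies $\pi:\mathcal X\to\{0,1\}$. We can instead allow arbitrary policies, provided that users are drawn from a population and we can evaluate the policies of a sample of them.

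**Corollary 4.5.** *The policies of $\widetilde O(|\mathcal F|/(\delta\alpha^2))$ sampled users suffice to form a partition such that, with probability at least $1-\delta$, the policy $\pi$ of a new user satisfies*
$$\mathbb E_k\big[(Y-\mathbb E_kY)^2\mid\pi(X)=1\big]\le\mathbb E_k\big[(Y-f_0(X))^2\mid\pi(X)=1\big]+\frac{6\alpha}{\mathbb P_k(\pi(X)=1)}$$
*for all $f_0\in\mathcal F$ and all $k$ with $\mathbb P_k(\pi(X)=1)>0$.*

## 5 Robustness to adversarial submissions

So far the unseen model has been independent of the partition. On a public leaderboard, entrants may instead design models in response to it.

Consider the following game, with a fixed distribution of $(X,Y)$ and $\mathcal F=\varnothing$. At each step the analyst publishes a partition $J$ based on the models submitted so far. An adversary then submits a model $f$. The step is a *violation* if $\Delta_J(f)>\alpha$.

**Theorem 5.1.** *For every distribution, the analyst can guarantee at most $64\alpha^{-4}$ violations. Conversely, for $\alpha\le1/120$ there is a distribution on which an adversary using binary models forces $\Omega(\alpha^{-4})$ violations against every analyst.*

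That is, adversarial submissions square the dependence on $\alpha$. The adversary works through about $1/\alpha$ small groups of inputs, and uses each group to force about $\alpha^{-3}$ violations. This requires models aimed at the analyst's current subsets. Theorem 4.2 shows that no fixed population can reproduce the effect.

## 6 Discussion and limitations

A finding of human expertise can be protected against unseen models, in all subsets at once, at nearly the cost of protecting it on average. Our lower bounds are worst-case statements. They do not suggest that the radiologists' advantage in [1] is spurious.

Algorithm 1 is randomized, and its guarantee covers $\mathcal F$ and the unseen model but not each sampled model. A model that must be covered should be placed in $\mathcal F$, with the sample drawn independently. The algorithm also conditions on long vectors of outputs, so a direct implementation could need exponentially many labeled examples. We do not know whether a polynomial-time method can attain the exponent $2$, or how many of the logarithmic factors are necessary.

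## References

[1] R. Alur, M. Raghavan, D. Shah. Human expertise in algorithmic prediction. NeurIPS 2024. arXiv:2402.00793.

[2] R. Alur, L. Laine, D. Li, D. Shung, M. Raghavan, D. Shah. Integrating expert judgment and algorithmic decision making: an indistinguishability framework. arXiv:2410.08783.

[3] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

[4] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.

[5] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.

[6] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Agnostic learning by imitating. arXiv:2611.05346.

[7] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

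[8] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[9] E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta, J. Sorrell. Model agreement via anchoring. arXiv:2602.23360.

[10] I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. FAccT 2022.

[11] D. Helmbold, M. Warmuth. On weak learning. JCSS, 1995.

[12] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.

[13] Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. arXiv:2207.06503.

[14] M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick. Maximum overhang. American Mathematical Monthly, 2009. arXiv:0707.0093.

## A Additional technical results

The rounds of Algorithm 1 can also be combined with the usual boosting update [3]. This needs more models, but only polynomial time and data.

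**Proposition A.1.** *There is an algorithm using $O(\delta^{-1}\alpha^{-3}\log^2(2/\alpha))$ sampled models whose partition satisfies, with probability at least $1-\delta$,*
$$|\mathrm{Cov}_k(g(X),Y)|\le\alpha\quad\text{for all }k\text{ and all }g\in\mathcal F\cup\{f\}.$$
*Its number of labeled examples and its running time are polynomial in $1/\alpha$, $1/\delta$ and $|\mathcal F|$, counting a model evaluation as one step.*

## B Proofs of primary results

We use two elementary facts about random variables in $[0,1]$. First, if one of two such variables lies in an interval of length $w$, their covariance is at most $w/4$ in absolute value. Second, if an event $E$ has probability $1-\varepsilon$, the law of total covariance gives
$$|\mathrm{Cov}(\cdot,\cdot)|\le|\mathrm{Cov}(\cdot,\cdot\mid E)|+\tfrac54\varepsilon.\tag{1}$$

The following lemma is proved in Appendix C.

**Lemma B.1.** *Let $\Pi_1,\dots,\Pi_n$, with $n\ge2$, be i.i.d. orthogonal projections of rank at most $b$ on a separable Hilbert space. Let $\Sigma=\mathbb E\Pi_1$ and*
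$$\lambda=\sup\{\langle\psi,\Sigma\psi\rangle:\|\psi\|\le1,\ \Pi_1\psi=\dots=\Pi_n\psi=0\}.$$
*Then $\mathbb E\lambda\le eq/n$, where $q=\lceil\ln(bn)\rceil$.*

### B.1 Omitted proofs from Section 4

**Proof of Proposition 4.1.** Let $X$ be uniform on $\mathbb F_2^{m+1}$, let $Y$ be its first coordinate, and let $\mathcal P$ be uniform on linear forms. The $m$ sampled forms and $f$ are a basis with probability $\prod_{i=1}^{m+1}(1-2^{-i})>0.288$.

Given this event, the coordinates of $Y$ in that basis are uniform among nonzero vectors. So the coefficient of $f$ is $1$ with probability greater than $1/2$. In that case, on every level set, $f(X)$ is a fair bit and $Y$ equals $f(X)$ plus a constant modulo $2$. ∎

The main step toward Theorem 4.2 is the analysis of one round.

**Lemma B.2.** *Fix the law $Q$ of a round. Then $\mathbb E[(Y-V)\mathbf 1\{V\in I_k\}]=0$ for every $k$. Moreover, except with probability $7K^2(L+1)^2q/n$ over $g_1,\dots,g_{2n}$, $T$ and $f$,*
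$$\big|\mathbb E[\phi(f(X))(Y-V)\mathbf 1\{V\in I_k\}]\big|\le2w\mu_k\tag{2}$$
*for all heavy $k$ and all $\phi:[0,1]\to[0,1]$. For members of $\mathcal F$, (2) always holds.*

*Proof.* In this proof, $\mathbb E$ averages over $(X,Y,X',U)$, with the models and $T$ held fixed. We use $\mathbf E$ and $\mathbf P$ for the randomness of the models and $T$. Write
$$h=h_T(X),\qquad h'=h_T(X'),\qquad\sigma=|h-h'|.$$

*Step 1: the blend is calibrated.* Given $h\ne h'$, the variable $V$ has density $2|h'-v|/\sigma^2$ between $h$ and $h'$. Multiplying this density by $h-v$ gives
$$\kappa(v)=\operatorname{sign}(h-h')\,\frac{2|h-v|\,|h'-v|}{\sigma^2}.$$
Set $\kappa=0$ outside this interval, and everywhere if $h=h'$. The function $\kappa$ changes sign when $h$ and $h'$ are exchanged. Its absolute value rises from $0$ to $1/2$ and returns to $0$, so its total variation is at most $1$.

Let $\kappa_k$ be the average of $\kappa$ over $I_k$. Put $\psi_k(X)=\mathbb E[\kappa_k\mid X]$ and $\psi_0=0$. Averaging does not increase total variation, and $h,h'$ are exchangeable given $Z_n$. Hence
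$$\mathbb E[(h-V)\mathbf 1\{V\in I_k\}\mid X]=w\psi_k,\qquad\sum_{k=1}^K|\psi_k-\psi_{k-1}|\le1,\qquad\mathbb E[\psi_k\mid Z_n]=0.\tag{3}$$
The twin is independent of $(X,Y)$ given $Z_n$, so $\mathbb E[Y\mid Z_T,X',U]=h$. Together with (3), this proves the first claim.

We may therefore replace $\phi(f(X))$ in (2) by $\bar\phi=\phi(f(X))-\frac12$. The expectation then equals $B_k+C_k$, where
$$B_k=\mathbb E[\bar\phi\,(Y-h)\mathbf 1\{V\in I_k\}],\qquad C_k=w\,\mathbb E[\bar\phi\,\psi_k].$$
The term $B_k$ measures new information in $f$. The term $C_k$ measures how well $f$ detects the information discarded by blending.

*Step 2: new information is small relative to the distance between twins.* Define
$$\xi=\mathbb E[Y\mid Z_T,f(X)]-h,\qquad G=\mathbb E\,\frac{\xi^2}{\sigma+w+|\xi|}.$$
We claim that
$$\mathbf EG\le\frac{2\ln(1+K)}n.\tag{4}$$
Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)=1/(|u|+w)$. Then $0\le\Phi\le\ln(1+K)$ on $[-1,1]$. By Taylor's theorem,
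$$\Phi(u+z)\ge\Phi(u)+\Phi'(u)z+\frac{z^2}{2(|u|+w+|z|)}.$$

For $n\le t\le2n$, let $D_t=h_t(X)-h_t(X')$. For $t<2n$, let $\xi_t=h_{t+1}(X)-h_t(X)$. Define $\xi_t'$ and $Z_t'$ in the same way for the twin. Conditional independence given $Z_n$ yields
$$\mathbb E[\xi'_t\mid X,Z'_t]=0,\qquad\mathbb E[\xi_t\mid X',Z_t]=0.$$
Since $D_{t+1}=D_t+\xi_t-\xi_t'$, Jensen's inequality and the Taylor bound give
$$\mathbb E\Phi(D_{t+1})\ge\mathbb E\Phi(D_t+\xi_t)\ge\mathbb E\Phi(D_t)+\tfrac12G_t,\qquad G_t=\mathbb E\,\frac{\xi_t^2}{|D_t|+w+|\xi_t|}.$$
Thus $\sum_{t=n}^{2n-1}G_t\le2\ln(1+K)$. Given $T=t$, the variable $G$ has the same distribution as $G_t$, because $f$ and $g_{t+1}$ are both fresh draws from $\mathcal P$. Averaging over $T$ proves (4).

*Step 3: bounding $B_k$ for all heavy $k$.* Let $p_k=\mathbb P(V\in I_k\mid X,X')$. Then $\mathbb Ep_k=\mu_k$ and
$$p_k\le\min\{1,2w/\sigma\}\le\frac{3w}{\sigma+w}.$$
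Conditioning on $Z_T$, $f(X)$, $X'$ and $U$ gives $|B_k|\le\frac12\mathbb E[|\xi|p_k]$.

Let $A$ be the event $|\xi|\le\sigma+w$. By Cauchy–Schwarz,
$$\mathbb E[|\xi|p_k\mathbf 1_A]\le\sqrt{\mu_k\,\mathbb E[\xi^2p_k\mathbf 1_A]}\le\sqrt{6w\mu_kG}.$$
Outside $A$ we have $|\xi|\le2\xi^2/(\sigma+w+|\xi|)$, so $\mathbb E[|\xi|p_k\mathbf 1_{A^c}]\le2G$. For a heavy bin $\mu_k\ge w/2$, and therefore
$$|B_k|/\mu_k\le\sqrt{3G}+2G/w.$$
This is at most $w$ whenever $G\le w^2/8$. By (4) and Markov's inequality,
$$\mathbf P(G>w^2/8)\le16K^2\ln(1+K)/n.\tag{5}$$

*Step 4: bounding $C_k$ for all heavy $k$.* Work in the space of square-integrable functions of $X$ under $Q$. For a model $g$, let $\Pi_g$ be conditional expectation given $g(X)$. This is an orthogonal projection of rank at most $b$. Since $\bar\phi$ is a function of $f(X)$ and $|\bar\phi|\le1/2$,
$$|C_k|\le\tfrac w2\|\Pi_f\psi_k\|\le\mu_k\|\Pi_f\psi_k\|.$$

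For a dyadic block $D=\{i+1,\dots,j\}\subseteq[K]$, let $\psi_D=\psi_j-\psi_i$. By (3), the sum of $|\psi_D|$ over the blocks of any one length is at most $1$ pointwise. There are $L+1$ lengths, so $\sum_D\|\psi_D\|^2\le L+1$. Each $\psi_k$ is a sum of at most $L+1$ distinct $\psi_D$, so
$$\max_k\|\Pi_f\psi_k\|^2\le(L+1)\sum_D\|\Pi_f\psi_D\|^2.$$

By (3) again, $\Pi_{g_i}\psi_D=0$ for every $i\le n$. The functions $\psi_D$ do not depend on $f$. Averaging over $f$ thus bounds the right side by $(L+1)^2\lambda$, with $\lambda$ as in Lemma B.1 for $\Pi_{g_1},\dots,\Pi_{g_n}$. Hence
$$\mathbf P\big(\max_k\|\Pi_f\psi_k\|>w\big)\le eK^2(L+1)^2q/n.\tag{6}$$

Outside the events in (5) and (6), neither of which depends on $\phi$, inequality (2) holds. Since $L\ge2$, we have $16\ln(1+K)\le4(L+1)^2$, which gives the stated probability.

Finally, the output of a member $f_0$ of $\mathcal F$ is part of $Z_n$. For such a model $\xi=0$ and $\Pi_{f_0}\psi_k=0$, so $B_k=C_k=0$. ∎

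**Proof of Theorem 4.2.** The law $Q$ of a round depends only on earlier rounds. It is independent of that round's models and time $T$, and of $f$. By Lemma B.2 and a union bound, (2) holds in all rounds except with probability $7K^2(L+1)^3q/n$. Assume that it does.

Let $E_k$ be the event that an input is assigned to $k$ during one of the rounds, and let $V$ be its score in that round. On $E_k$ we have $V\in I_k$. Averaging Lemma B.2 over the rounds gives
$$\mathbb E[Y-V\mid E_k]=0,\qquad|\mathbb E[\phi(f(X))(Y-V)\mid E_k]|\le2w.$$
Writing $Y=(Y-V)+V$, we obtain $|\mathrm{Cov}(\phi(f(X)),Y\mid E_k)|\le2w+w/4$.

In each round, the bins that are not heavy have total mass at most $1/2$. So the mass left after $L$ rounds is at most $w$. It is distributed proportionally, and makes up at most a fraction $w$ of each subset. By (1),
$$\Delta_J(f)\le2w+\tfrac14w+\tfrac54w\le\alpha.$$
The same calculation applies to members of $\mathcal F$, with no exceptional event. ∎

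**Proof of Theorem 4.3.** Put $\varepsilon=10\alpha$. Let $Y$ be a fair bit and let $X\in\{0,1\}^{4m}$. Given $Y$, the coordinates of $X$ are independent, and each equals $Y$ with probability $(1+\varepsilon)/2$. A model is a uniformly chosen coordinate with probability $4\delta$, and is the constant $0$ otherwise.

Let $s$ be the number of distinct coordinates in the sample. Its mean is at most $4\delta m\le1/(4\varepsilon^2)$, so $s\le1/(2\varepsilon^2)$ with probability at least $1/2$. Fix such a sample. Let $Z$ be its outputs and let $h=\mathbb E[Y\mid Z]$. Then
$$\mathbb E\sqrt{h(1-h)}=\sum_z\sqrt{\mathbb P(Z=z,Y=0)\,\mathbb P(Z=z,Y=1)}=\tfrac12(1-\varepsilon^2)^{s/2}.$$
Since $J$ is computed from $Z$ and independent coins,
$$\sum_k\mathbb P(J=k)\mathrm{Var}_k(Y)\ge\mathbb E[h(1-h)]\ge\tfrac14(1-\varepsilon^2)^s\ge\tfrac18.$$

With probability at least $3\delta$, the unseen model is a coordinate outside the sample. It is then independent of $J$ given $Y$, so $\mathrm{Cov}_k(f(X),Y)=\varepsilon\mathrm{Var}_k(Y)$. The average covariance is therefore at least $\varepsilon/8>\alpha$, with probability at least $3\delta/2$. ∎

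**Proof of Corollary 4.4.** Conditional independence gives
$$\mathrm{Cov}_k(Y,\hat Y)=\mathrm{Cov}_k\big(Y,\mathbb E_k[\hat Y\mid f(X)]\big),$$
whose absolute value is at most $\Delta_J(f)$. For $r$ unseen models, regard an $r$-tuple as one model with at most $b^r$ values. Group the sample into $r$-tuples and apply Theorem 4.2. ∎

**Proof of Corollary 4.5.** Regard a policy $\pi$, together with the outputs of $\mathcal F$, as one model with at most $2b^{|\mathcal F|}$ values. Both $\pi$ and the products $f_0\pi$ are post-processings of this model. By Theorem 4.2, with probability at least $1-\delta$ the partition is $\alpha$-multicalibrated for all of them. Under exactly this hypothesis, the displayed inequality is [1, Theorem 6.1] with policy class $\{\pi\}$. ∎

### B.2 Omitted proofs from Section 5

**Proof of Theorem 5.1.** Throughout, $h$ is the conditional expectation of $Y$ given the outputs of all models submitted so far.

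*Upper bound.* The analyst uses the bins $\{h\in I_k\}$. Bins of mass below $w^2$ have total mass at most $w$, and are distributed proportionally among the others.

Suppose that $f$ is a violation, and let $\xi$ be the resulting change in $h$. By (1) and $\alpha\ge4w$, some retained bin and some $\phi$ satisfy
$$|\mathbb E[\phi(f(X))(Y-h)\mid h\in I_k]|>4w-\tfrac54w-\tfrac14w>2w.$$
Centering $\phi$ at $1/2$ gives $\mathbb E[|\xi|\mid h\in I_k]>4w$, so $\mathbb E\xi^2>16w^4$. The successive values of $\mathbb E\xi^2$ sum to at most $\mathrm{Var}(Y)\le1/4$. There are therefore at most $K^4/64\le64\alpha^{-4}$ violations.

*Lower bound.* Let $N$ be the largest multiple of $4$ strictly below $1/(6\alpha)$, and let $B=\lfloor1/(60\alpha)\rfloor$. Both are $\Theta(1/\alpha)$. The input $X$ consists of a fair bit $Y$, a uniform index $R\in[B]$, and an infinite sequence of uniform coins, all independent. The adversary keeps $h$ in the grid $\{0,1/N,\dots,1\}$ and plays $B$ phases.

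Phase $j$ begins with two submissions: $\mathbf 1\{R=j\}$ and $\mathbf 1\{R=j,\,Y=1,\,\zeta\le2/3\}$, where $\zeta$ is an unused coin. Let $A$ be the part of $\{R=j\}$ on which the second model is zero. Then $\mathbb P(A)=2/(3B)\ge40\alpha$. We have $h=1/4$ on $A$, and $h\in\{0,\frac12,1\}$ elsewhere.

The phase continues while
$$M:=\mathbb E[(h-\tfrac14)^2\mid A]\le\tfrac1{64}.$$
When it ends, the adversary submits $Y\mathbf 1\{R=j\}$, which restores $h\in\{0,\frac12,1\}$ everywhere.

We first show that the adversary can force a violation at every step while $M\le1/64$. Given the analyst's partition, let $v_k=\mathbb E_kh$, and let $u_k$ be a grid point nearest to $v_k$.

*Case 1: $\mathbb E_k|h-v_k|>2\alpha$ for some $k$.* The adversary submits $\mathbf 1\{h>v_k\}$. Its covariance with $Y$ in subset $k$ is $\frac12\mathbb E_k|h-v_k|>\alpha$. This leaves $h$ unchanged.

*Case 2: $\mathbb E_k|h-v_k|\le2\alpha$ for all $k$.* Since $h$ lies in the grid, $|h-u_k|\le2|h-v_k|$. Hence $\mathbb E_k|h-u_k|\le4\alpha$ for all $k$.

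On the other hand, the expected distance from $h$ to $\{0,\frac12,1\}$ is at least $\mathbb P(A)(\frac14-\sqrt M)\ge5\alpha$. So some $u=u_k$ lies outside $\{0,\frac12,1\}$. For this $k$, Markov's inequality gives $\mathbb P_k(h\ne u)\le4\alpha N$.

Using an unused coin, the adversary submits a binary model with
$$\mathbb P(f(X)=1\mid Y,\text{ earlier outputs})=\frac12+\mathbf 1\{h=u\}\,\frac{Y-u}{2Nu(1-u)}.$$
This is a valid probability because $1/N\le u\le1-1/N$. Given the earlier outputs, $f(X)$ is a fair bit whose covariance with $Y$ is $\mathbf 1\{h=u\}/(2N)$. Therefore
$$\mathrm{Cov}_k(f(X),Y)\ge\frac{1-4\alpha N}{2N}>\alpha.$$
This submission moves $h$ from $u$ to $u\pm1/N$ with equal probabilities. It leaves all other values of $h$ unchanged.

It remains to count these steps, following [14]. If a phase never ends, there are infinitely many violations. Otherwise, let $S\le1$ be the expected distance between the values of $h$ on two independent draws from $A$.

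At the $i$-th occurrence of Case 2, let $a_i=\mathbb P(h=u\mid A)$. Then $M$ increases by $a_i/N^2$. Also, $S$ increases by at least $a_i^2/N$. Indeed, pairs with both values equal to $u$ gain $1/N$ in expectation, and by Jensen's inequality no other pair loses. At the end of the phase,
$$\sum_ia_i>N^2/64,\qquad\sum_ia_i^2\le N.$$
By Cauchy–Schwarz, Case 2 occurred at least $N^3/4096$ times. The $B$ phases give at least $BN^3/4096=\Omega(\alpha^{-4})$ violations. ∎

### B.3 Omitted proofs from Appendix A

**Proof of Proposition A.1.** Define $L,K,w$ with $\alpha/3$ in place of $\alpha$, and let $n=\lceil24LK^3/\delta\rceil$. Run at most $4L$ rounds, with $n$ new models each. Every estimate below uses fresh labeled examples. We first assume that all estimates have their stated accuracy.

Before each round, estimate the unassigned mass to within $w^2/2$, and stop if the estimate is at most $3w^2/2$. A round thus runs only if this mass is at least $w^2$, so its law $Q$ can be sampled by rejection.

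A round maintains a score $V\in[0,1]$, a function of the model outputs which is initially $1/2$. For each new score, estimate $\mu_k=\mathbb P(V\in I_k)$ to within $w^2/16$, and call $k$ heavy if $\hat\mu_k\ge w/2$. Heavy bins have $\mu_k\ge7w/16$. The other bins have total mass at most $9/16$.

To *check* a model $g$, estimate each
$$a_k=\mathbb E[g(X)(Y-V)\mathbf 1\{V\in I_k\}]$$
to within $w^2/16$. The check fails if $|\hat a_k|>w\hat\mu_k$ for some heavy $k$.

- A pass implies $|a_k|\le2w\mu_k$ for all heavy $k$.
- A failure at $k$ implies $|a_k|\ge w\mu_k/2$, and $a_k$ has the sign of $\hat a_k$. For one such $k$, add $\operatorname{sign}(\hat a_k)\frac w2\,g(X)\mathbf 1\{V\in I_k\}$ to $V$, and clip to $[0,1]$.

An update lowers $\mathbb E(Y-V)^2$ by at least $w|a_k|-w^2\mu_k/4\ge w^3/10$. The initial error is at most $1/4$, so a round has fewer than $3K^3$ failures. We abort if it reaches that number.

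The round alternates between two actions. It checks $\mathcal F\cup\{1\}$ until all members pass with the same score, and then it checks the next sampled model once. It stops just before checking its $T$-th sampled model, with $T$ uniform on $[n]$, and assigns the heavy bins.

Had it continued through all $n$ models, at most $3K^3$ of them would have failed. The unseen model has the same law as the $T$-th, so it would fail a check with probability at most $3K^3/n$. Over all rounds this is at most $\delta/2$. By Hoeffding's inequality, polynomially many examples make all estimates accurate, including those in these hypothetical checks, except with probability $\delta/2$.

On the remaining event, define $E_k$ as in the proof of Theorem 4.2. For $g\in\mathcal F\cup\{f\}$, the checks of $g$ and of the constant $1$ give
$$|\mathrm{Cov}(g(X),Y\mid E_k)|\le2w+2w+w/4.$$
The final unassigned mass is at most $2w^2$. Add it to a subset that received a heavy bin in the first round, where it forms a fraction at most $5w$. By (1), every covariance is then at most $11w\le\alpha$ in absolute value. ∎

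## C Proofs of auxiliary lemmas

**Proof of Lemma B.1.** Let $P_t$ be the orthogonal projection onto $\bigcap_{i\le t}\ker\Pi_i$, with $P_0=I$. Put $N_t=\Sigma^{1/2}P_t\Sigma^{1/2}$. Then
$$0\preceq N_{t+1}\preceq N_t\preceq I,\qquad\operatorname{tr}N_t\le b,\qquad\lambda=\|N_n\|.$$

Since $\Pi_{t+1}P_t=\Pi_{t+1}(P_t-P_{t+1})$, we have $P_t\Pi_{t+1}P_t\preceq P_t-P_{t+1}$. Let $\mathbb E_t$ denote expectation given $\Pi_1,\dots,\Pi_t$. Taking this expectation and conjugating by $\Sigma^{1/2}$ gives
$$\mathbb E_tN_{t+1}\preceq N_t-N_t^2.$$

If $x$ is a unit eigenvector of $N_{t+1}$ with eigenvalue $\theta$, then $\theta^q\le\langle x,N_tx\rangle^q\le\langle x,N_t^qx\rangle$, by Jensen's inequality. Multiplying by $\theta$ and summing over an eigenbasis gives $\operatorname{tr}N_{t+1}^{q+1}\le\operatorname{tr}(N_t^qN_{t+1})$. Consequently,
$$\mathbb E_t\operatorname{tr}N_{t+1}^{q+1}\le\operatorname{tr}N_t^{q+1}-\operatorname{tr}N_t^{q+2}.$$

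Hölder's inequality and $\operatorname{tr}N_t\le b$ give
$$\operatorname{tr}N_t^{q+2}/b\ge\big(\operatorname{tr}N_t^{q+1}/b\big)^{1+1/q}.$$
By Jensen's inequality, the numbers $a_t=\mathbb E\operatorname{tr}N_t^{q+1}/b\in[0,1]$ therefore satisfy $a_{t+1}\le a_t(1-a_t^{1/q})$.

If some $a_t$ is zero, then $\lambda=0$ almost surely. Otherwise, the inequality $(1-z)^{-1/q}\ge1+z/q$ gives $a_{t+1}^{-1/q}\ge a_t^{-1/q}+1/q$. Hence $a_n\le(q/n)^q$, and
$$\mathbb E\lambda\le(ba_n)^{1/(q+1)}\le\frac qn\Big(\frac{bn}q\Big)^{1/(q+1)}\le\frac{eq}n.\qquad∎$$
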